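\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cP}{\mathcal P}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks
\title{Mediation Analysis with Many Mediators under Unmeasured
Mediator-Outcome Confounding: A Sharp Threshold for Root-$n$ Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Studies of causal mechanisms may record tens or hundreds of mediators, and it is
seldom credible that none of them is confounded with the outcome. The joint
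natural direct and indirect effects can still be identified if the exposure
changes the covariance of the mediators. In this paper, we determine how many
mediators this strategy can support. We work in the Gaussian linear model, with
the number of mediators proportional to the sample size and with no sparsity or
factor structure. The answer depends on the largest eigenvalue $\Lambda$ of an
explicit $2\times2$ matrix. If $\Lambda<1$, a two-step estimator without tuning
parameters is root-$n$ consistent and asymptotically normal, with explicit
standard errors, whereas the existing moment estimator can be inconsistent. If
$\Lambda>1$, no estimator is uniformly root-$n$ consistent, although a slower
polynomial rate remains attainable. When the exposure inflates the variance in
almost all directions by a common factor, we obtain the exact minimax exponent
in closed form.
\end{abstract}

\section{Introduction}

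Natural direct and indirect effects (Robins and Greenland, 1992; Pearl, 2001)
split the effect of an exposure into the part that passes through specified
intermediate variables and the part that does not. With several such variables,
a common target is the effect through all of them together (VanderWeele and
Vansteelandt, 2014). Standard methods assume that no unmeasured variable
confounds any mediator with the outcome. Randomizing the exposure does not
secure this assumption, and every added mediator makes it harder to believe.

Identification through heteroscedasticity (Rigobon, 2003; Lewbel, 2012) offers
an alternative, developed for one mediator by Fulcher et al.\ (2019) and Sun and
Ye (2020). Wickramarachchi, Lim and Sun (2022) showed that a single binary
exposure identifies the joint effects of any number $K$ of mediators, provided
that the change it induces in their covariance is nonsingular. This is most
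attractive for large $K$, when an instrumental variable analysis would need $K$
instruments. Their theory keeps $K$ fixed, however, and does not say how many
mediators a study of a given size can support.

Existing high-dimensional results do not answer this question. Lin et al.\
(2023) and, without sparsity, Lahiry, Mukherjee and Sur (2026) study the joint
indirect effect when there is no unmeasured confounding. Shuai et al.\ (2023)
allow confounding with a latent factor structure. The causal Dantzig of
Rothenh\"ausler, B\"uhlmann and Meinshausen (2019) also inverts a difference of
second moment matrices, but its confidence intervals are for fixed dimension and
its high-dimensional guarantees need sparsity.

In this paper, we answer the question for the Gaussian model. Suppose that there
are $n_1$ exposed and $n_0$ unexposed units, and that exposure multiplies the
variance of every linear combination of the mediators by at least $1+\delta$.
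Uniform root-$n$ inference is possible if, in the limit,
\begin{equation}\label{eq:rule}
\frac{K}{n_0}+(1+\delta)^2\frac{K}{n_1}<\delta^2,
\end{equation}
and it is impossible if the strict inequality is reversed. More generally, we
locate the threshold for each distribution of variance ratios. Below it we give
confidence intervals. Above it we prove a polynomial loss for all estimators,
and we find the exact exponent when almost all ratios equal $1+\delta$. The
threshold is due to confounding: if confounding is known to be absent, least
squares is root-$n$ consistent throughout our regime.

Several earlier ideas enter the argument. Our estimator is an analogue of the
bias-corrected $k$-class estimators for many instruments (Nagar, 1959; Bekker,
1994). Reading a population resolvent off a sample resolvent at a shifted
argument is a standard device of random matrix theory (Mestre, 2008), and our
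use of Gaussian integration by parts follows Bellec and Zhang (2023). The lower
bound combines moment matching priors (Cai and Low, 2011; Kong and Valiant,
2018), the undetectability of weak spikes (Onatski, Moreira and Hallin, 2013)
and a complex analytic duality as in Polyanskiy, Suresh and Wu (2017). Closest
to our result on the exponent is Lu (2026), who finds a polynomial minimax rate
for linear functionals in dense, unconfounded regression, using calibrated
resolvents on a complex contour. In that problem the root-$n$ rate can fail only
once the dimension reaches the sample size. Here it can fail at any positive
value of $K/n$, depending on $\delta$.

Section \ref{sec:notation} sets out the model and Section \ref{sec:id} states
the threshold and the minimax exponent. Section \ref{sec:est} presents the
estimators, Section \ref{sec:num} evaluates the formulas, and Section
\ref{sec:disc} lists what remains open. Proofs are in the Appendix.

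\section{Notation and assumptions}\label{sec:notation}

We observe $n$ independent copies of $(Y,A,M,X)$, with outcome $Y$, exposure
$A\in\{0,1\}$, mediators $M\in\R^K$ and baseline covariates $X\in\R^p$ that
include a constant. Let $U$ denote unmeasured baseline variables of any
dimension. In terms of potential outcomes $Y(a,m)$ and $M(a)$, the targets are
\[
NDE=E[Y(1,M(0))-Y(0,M(0))],\qquad NIE=E[Y(1,M(1))-Y(1,M(0))].
\]
The causal model is that of Wickramarachchi et al.\ (2022).
\begin{itemize}
\item[A1.] Consistency holds and $0<P(A=1\mid X)<1$. For all $a,a',m$,
conditionally on $(X,U)$, we have $M(a)\perp A$, $Y(a,m)\perp A$,
$Y(a,m)\perp M\mid A$ and $Y(a,m)\perp M(a')$.
\item[A2.] $E(Y\mid A,M,X,U)=\theta_1A+\theta_2^\T M+H(X,U)$,
$E(M\mid A,X,U)=\beta A+G(X,U)$, and $U\perp A\mid X$.
\end{itemize}
As they note, these give $NDE=\theta_1$ and $NIE=\beta^\T\theta_2$. From now on
probabilities are conditional on the design $(A_i,X_i)_{i\le n}$. Write $\Var_a$
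and $\Cov_a$ for moments given $A=a$ and $X$, and $n_a$ for the size of arm $a$.
The statistical assumptions are as follows.
\begin{itemize}
\item[A3.] Given $A=a$ and $X$, the vector $(M,Y)$ is normal, with mean linear
in $(a,X)$ and covariance $\Omega_a$. We write $\Sigma_a=\Var_a(M)$ and
$\omega_a=\Cov_a(M,Y)$.
\item[A4.] For constants $\ell=1+\delta>1$ and $B\ge2$, we have
$\Sigma_1\succeq\ell\Sigma_0\succ0$, $\beta^\T\Sigma_1^{-1}\beta\le B$,
$\Var_a(Y)\le B$ and $\Var_1(Y\mid M)\ge1/B$.
\item[A5.] $K/n_a\to\gamma_a\in(0,1)$, $p$ is fixed, and the covariates have
rank $p$ in each arm. The residuals $\tilde A_i$ from the least squares
regression of $A$ on $X$ satisfy $\liminf n^{-1}\sum_i\tilde A_i^2>0$.
\end{itemize}
The first part of (A4) makes the exposure's effect on the covariance uniformly
positive. It holds, for example, if $M(1)=M(0)+D$ with an independent individual
effect $D$ such that $\Var(D)\succeq\delta\Sigma_0$. The assumptions are
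invariant under invertible linear maps of $M$, so they impose no sparsity and no
bound on the condition number of $\Sigma_a$. We fix a sequence of designs
satisfying (A5) and let $\cP$ be the class of models satisfying (A1)--(A4).
Dependence on $n$ is usually suppressed.

\section{Identification and its limits}\label{sec:id}

By (A2), the confounding covariance
$\kappa=\Cov_a(M,Y-\theta_2^\T M)=\Cov(G,H\mid X)$ is the same in both arms.
Thus $\omega_a=\Sigma_a\theta_2+\kappa$, and for
$\zeta\in\C\setminus[\ell,\infty)$,
\begin{equation}\label{eq:theta}
\theta(\zeta):=(\Sigma_1-\zeta\Sigma_0)^{-1}(\omega_1-\zeta\omega_0)
=\theta_2+(1-\zeta)(\Sigma_1-\zeta\Sigma_0)^{-1}\kappa .
\end{equation}
Confounding cancels at $\zeta=1$, which is the identification result of
Wickramarachchi et al.\ (2022). We write $\Delta=\Sigma_1-\Sigma_0$ and
$\sigma_a^2=\Var_a(Y-\theta_2^\T M)$.

Let $\lambda_1,\dots,\lambda_K\ge\ell$ be the eigenvalues of
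$\Sigma_0^{-1}\Sigma_1$, which we call the variance ratios. Define
\begin{equation}\label{eq:Gamma}
\Gamma_{aa'}=\frac1{\sqrt{n_an_{a'}}}\sum_{j=1}^K
\frac{\lambda_j^{a+a'}}{(\lambda_j-1)^2}\quad(a,a'=0,1),\qquad
\Lambda=\text{largest eigenvalue of }\Gamma .
\end{equation}
For a finitely supported distribution $\nu$ on $[\ell,\infty)$, let $\cP(\nu)$
consist of the models in $\cP$ for which the empirical distribution of the
$\lambda_j$ is within total variation distance $1/\log K$ of $\nu$. On this
class $\Lambda$ has a limit $\Lambda(\nu)$. Call a rate $n^{-\alpha}$
\emph{attainable} on a class if some estimator has error $O_p(n^{-\alpha})$
uniformly over the class.

\begin{theorem}\label{thm:threshold}
The following statements hold for both $NDE$ and $NIE$.
\begin{itemize}
\item[(i)] If $\Lambda(\nu)<1$, then $n^{-1/2}$ is attainable on $\cP(\nu)$.
\item[(ii)] If $\Lambda(\nu)>1$, there is $\alpha<1/2$ such that $n^{-\alpha}$
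is not attainable on $\cP(\nu)$.
\item[(iii)] On the whole class $\cP$, the rate $n^{-1/2}$ is attainable if
$\gamma_0+\ell^2\gamma_1<\delta^2$ and is not attainable if
$\gamma_0+\ell^2\gamma_1>\delta^2$. In every case $n^{-\alpha}$ is attainable on
$\cP$ for some $\alpha>0$.
\end{itemize}
\end{theorem}

Since $\Lambda(\nu)$ is weakly continuous, the lower bound (ii) also applies to
every weak neighbourhood of an arbitrary $\nu$ with $\Lambda(\nu)>1$.

Now let $\nu_\ell$ be the point mass at $\ell$, for which
$\Lambda(\nu_\ell)=(\gamma_0+\ell^2\gamma_1)/\delta^2$. Put
\begin{equation}\label{eq:alpha}
z_\pm=\frac{1\pm\sqrt{\gamma_0+\gamma_1-\gamma_0\gamma_1}}{1-\gamma_0},\qquad
t_*=\frac{(1-\ell z_-)(z_+-1)}{(\ell z_+-1)(1-z_-)},\qquad
\alpha_*=\frac{\arccos t_*}{\pi}.
\end{equation}
Here $0<z_-<1<z_+$ are the roots of $(z-1)^2=\gamma_1+\gamma_0z^2$. Hence
$\Lambda(\nu_\ell)>1$ exactly when $\ell z_-<1$, and then $0<t_*<1$ and
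$0<\alpha_*<1/2$.

\begin{theorem}\label{thm:exponent}
Suppose that $\gamma_0+\ell^2\gamma_1>\delta^2$. For both $NDE$ and $NIE$, the
rate $n^{-\alpha}$ is attainable on $\cP(\nu_\ell)$ for every $\alpha<\alpha_*$
and for no $\alpha>\alpha_*$.
\end{theorem}

The exponent has a geometric meaning. Let $\mathcal D\subset\C$ be the open disc
with diameter $(\ell z_-,\ell z_+)$. At nonreal points outside the closure of
$\mathcal D$, the sample determines $\beta^\T\theta(\zeta)$ to order $n^{-1/2}$.
The disc grows with $K/n$, and it reaches the point $\zeta=1$ at the threshold.
After that the effect has to be recovered by analytic continuation, and
$2\alpha_*$ is the harmonic measure of $\partial\mathcal D$ in
$\mathcal D\setminus[\ell,\infty)$, seen from $1$. To check this value, apply the
M\"obius map sending $\ell z_-,\ell,\ell z_+$ to $0,1,\infty$. It sends the slit
disc to the right half-plane minus $[1,\infty)$, and $1$ to $t_*$. In that domain
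the harmonic measure of the imaginary axis is $(2/\pi)\operatorname{Re}\arccos$.

\section{A balanced two-step estimation approach}\label{sec:est}

Let $Z_a$ and $y_a$ be the residual matrix and vector from regressing $M$ and
$Y$ on $X$ within arm $a$. Put $m_a=n_a-p$, $S_a=Z_a^\T Z_a/m_a$ and
$s_a=Z_a^\T y_a/m_a$. Let $\wh\beta$ and $\wh{TE}$ be the coefficients of $A$ in
the pooled regressions of $M$ and $Y$ on $(A,X)$. For a scalar $k$, define
\[
Q=(S_1-kS_0)^{-1},\qquad \wh\theta(k)=Q(s_1-ks_0).
\]
Without covariates, the estimator of Wickramarachchi et al.\ (2022) is
$\wh\theta(k)$ at $k=m_0n_1/(m_1n_0)\to1$.

\subsection{First step}

Fitting $K$ coefficients changes the effective weights of the two arms from $1$
and $-k$ to
\[
b_1(k)=1-\frac{\tr(S_1Q)}{m_1},\qquad
b_0(k)=-k\Big\{1+\frac{k\tr(S_0Q)}{m_0}\Big\}.
\]
Lemma \ref{lem:equiv} shows that linear functionals of $\wh\theta(k)$ estimate
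those of $\theta(\zeta)$ at $\wh\zeta(k)=-b_0(k)/b_1(k)$. We therefore choose
$\wh k$ to solve
\begin{equation}\label{eq:balance}
b_1(k)+b_0(k)=0,\qquad 0<k<\lambda_{\min}(S_0^{-1}S_1).
\end{equation}
On this interval the left side decreases from $1-K/m_1$ to $-\infty$ with slope
at most $-1$, so there is exactly one root. This step does not use the outcome.

\subsection{Second step}

The estimators are
\begin{equation}\label{eq:est}
\wh{NIE}=\wh\beta^\T\wh\theta(\wh k),\qquad \wh{NDE}=\wh{TE}-\wh{NIE}.
\end{equation}
They require no knowledge of $\delta$, $B$ or the variance ratios.

\subsection{Inference}

Put $w_1=1/m_1$, $w_0=-k/m_0$ and $r_a=y_a-Z_a\wh\theta(k)$, and define three
rational functions of $k$,
\[
\wh F=\wh\beta^\T\wh\theta(k),\qquad \wh L=b_1\wh\beta^\T Q\wh\beta,\qquad
\wh J=b_1^{-1}\sum_aw_ay_a^\T r_a .
\]
Let $\rho_a=\sum_{i:A_i=a}\tilde A_i^2/(\sum_i\tilde A_i^2)^2$. With primes
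denoting derivatives in $k$, and everything evaluated at $\wh k$, set
$\wh\sigma_a^2=a\wh J-\wh J'/\wh\zeta'$ and
\begin{gather*}
\wh V=\frac1{b_1^2}\sum_aw_a^2|r_a|^2\Big(a\wh L+\frac{\wh L'}{\wh\zeta'}\Big)
+\frac{\wh k(w_1-w_0)(\wh F')^2}{b_1\wh\zeta'},\\
\wh V_{D}=\wh V+\sum_a\rho_a\wh\sigma_a^2,\qquad
\wh V_{I}=\wh V_D+\sum_a\rho_a\Big(\frac{|y_a|^2}{m_a}
-\frac{2w_ay_a^\T r_a}{b_a}\Big).
\end{gather*}

\begin{theorem}\label{thm:clt}
Along any sequence of models in $\cP$ with $\limsup\Lambda<1$, both $\wh V_D$
and $\wh V_I$ are $O_p(1/n)$ and positive with probability tending to one, and
\[
\wh V_D^{-1/2}(\wh{NDE}-NDE)\xrightarrow{D}N(0,1),\qquad
\wh V_I^{-1/2}(\wh{NIE}-NIE)\xrightarrow{D}N(0,1).
\]
\end{theorem}

The first step is needed even when $\gamma_0$ and $\gamma_1$ are small.

\begin{proposition}\label{prop:bias}
Consider models in $\cP$ with $\Sigma_1=\ell\Sigma_0$, and suppose that
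$h:=\ell(1-\gamma_1)+1-\gamma_0>2\sqrt\ell$. Let $\zeta_*\in(1,\sqrt\ell)$ be
the smaller root of $\zeta^2-h\zeta+\ell=0$. For any deterministic $k\to1$,
\[
\wh\beta^\T\wh\theta(k)-NIE
=-\frac{\zeta_*-1}{\ell-\zeta_*}\,\beta^\T\Sigma_0^{-1}\kappa+o_p(1).
\]
\end{proposition}

\subsection{Estimation beyond the threshold}\label{sec:beyond}

Let $\mathcal F$ be the set of functions $F$ holomorphic off $[\ell,\infty)$
with
\[
|F(\zeta)|\le B(1+|\zeta|)\big/\min_{0\le t\le1/\ell}|1-t\zeta| .
\]
It contains $\beta^\T\theta(\cdot)$. For a compact set
$\mathcal K\subset\C\setminus[0,\infty)$, choose $\tilde F$ from a countable
dense subset of $\mathcal F$ to minimize, to within $1/n$,
\[
\sup_{k\in\mathcal K}\big|\tilde F(\wh\zeta(k))-\wh F(k)\big| ,
\]
taking $\tilde F=0$ if this criterion is undefined. Estimate $NIE$ by
$\operatorname{Re}\tilde F(1)$ and $NDE$ by
$\wh{TE}-\operatorname{Re}\tilde F(1)$. With the sets $\mathcal K$ given in
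Appendix \ref{app:upper}, these estimators attain the polynomial rates in
Theorems \ref{thm:threshold} and \ref{thm:exponent}.

\section{Numerical illustration}\label{sec:num}

Table \ref{tab} evaluates the formulas for equal arms; its entries are
asymptotic values and not simulation results. The simulations of
Wickramarachchi et al.\ (2022) use $\delta=2$ and $5$, and their application has
$n=527$. At that sample size, \eqref{eq:rule} allows about 52 mediators if
exposure doubles the variances, and about 4 if it raises them by 20\%. At
$\delta=2$ and $K/n=0.05$, a quarter of the critical ratio, the uncorrected
estimator already has asymptotic bias $-0.18\,\beta^\T\Sigma_0^{-1}\kappa$.

\begin{table}[ht]
\centering
\caption{Critical number of mediators and minimax exponent on $\cP(\nu_\ell)$
when $n_0=n_1$.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\delta$&0.2&0.5&1&2&5\\
\midrule
Critical $K/n$&0.008&0.038&0.100&0.200&0.338\\
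Exponent at $K/n=1/4$&0.24&0.34&0.41&0.48&1/2\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussions}\label{sec:disc}

Heteroscedasticity identifies the joint effect of any number of mediators, but
it supports root-$n$ inference only while $\Lambda<1$. For small $\delta$ and
equal arms, the worst-case rule is roughly $K<n\delta^2/4$.

Several cases are not covered. Theorem \ref{thm:clt} and the upper bounds use
normality, while the lower bounds apply to every larger model. Assumption (A4)
excludes an indefinite $\Delta$, and also confounders that explain almost all
the variance of some combination of mediators in the exposed arm. We have not
treated $\Lambda=1$ or $K\ge\min(n_0,n_1)$, and we do not claim that
\eqref{eq:est} is efficient. Above the threshold, the exact exponent is found
only for $\cP(\nu_\ell)$. For other $\nu$, and for $\cP$, we have shown that it
lies strictly between $0$ and $1/2$.

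\appendix
\section{Appendix: proofs}

\subsection{Conventions and standard results}

Positive constants $c,C$ do not depend on $n$ or on the model and may change
from line to line. Upper bounds are proved along arbitrary sequences of models,
which gives uniformity. We use the Gaussian Poincar\'e and concentration
inequalities, the exponential tail bounds for extreme singular values of a
Gaussian matrix (Davidson and Szarek, 2001), and the following results.

\emph{Divergence} (Nualart, 2006, Section 1.3). For a standard normal vector
$\mathsf g$ and a Lipschitz vector field $V$, the divergence
$\xi=\mathsf g^\T V-\operatorname{div}V$ satisfies $E(\xi f)=E(V^\T\nabla f)$
for Lipschitz $f$, and $E|\xi|^2\le E|V|^2+E\|\nabla V\|_F^2$.

\emph{Gordon's inequality} (Gordon, 1985). Let $\mathsf X_{sy},\mathsf X'_{sy}$
be continuous centred Gaussian processes on a product of compact sets. Suppose
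that the increment variances of $\mathsf X$ are at most those of $\mathsf X'$,
with equality when $s$ is unchanged. Then
$E\min_s\max_y\mathsf X\ge E\min_s\max_y\mathsf X'$.

\emph{Two-constants theorem} (Ransford, 1995, Section 4.3). Let $f$ be
holomorphic on a bounded domain and continuous on its closure. If $|f|\le e_1$
on a boundary set of harmonic measure $\mathfrak m$ seen from $x$, and
$|f|\le e_2$ on the rest of the boundary, then
$|f(x)|\le e_1^{\mathfrak m}e_2^{1-\mathfrak m}$.

\medskip
By invariance we take $\Sigma_1=I$ and $\Sigma_0=\diag(1/\lambda_j)$ in the
upper bounds. Then $|\beta|$, $|\theta_2|$, $\|\Omega_a\|$ and $\|\Delta^{-1}\|$
are bounded. After a rotation that preserves all cross-products, $(Z_a,y_a)$ has
$m_a$ independent rows $W_i=(Z_i^\T,y_i)^\T=\Omega_a^{1/2}\mathsf g_i$ with
$\mathsf g_i$ standard normal. We write $i\in a$, and $w_i=w_a$, for rows in arm
$a$. Within each arm, $\tilde A$ is in the span of the covariates. So
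$(\wh\beta,\wh{TE})$ is independent of these rows, and it is normal with mean
$(\beta,NDE+NIE)$ and covariance $\sum_a\rho_a\Omega_a$. Also
$1/n_a\le\rho_a\le C/n$, by (A5) and Cauchy--Schwarz, since
$|\sum_{A_i=a}\tilde A_i|=\sum_i\tilde A_i^2$.

Suppose that $k^+\ge0$ is bounded and deterministic, and that
\begin{equation}\label{eq:gap}
P(S_1-k^+S_0\succeq cI)\ge1-Ce^{-cn}.
\end{equation}
This always holds for $k^+=0$. Let $\chi\in[0,1]$ be a product of two piecewise
linear cutoffs, applied to $\lambda_{\min}(S_1-k^+S_0)$ and to $n^{-1/2}$ times
the operator norm of $(\mathsf g_i)$. Choose them so that $\chi=1$ outside an
exponentially unlikely event, while $\|(Z_a,y_a)\|\le C\sqrt n$ and
$S_1-k^+S_0\succeq cI/2$ on the support of $\chi$. Call a set of values of $k$
\emph{admissible} if it is the disc $|k|\le k^+$ or a fixed compact subset of
$\C\setminus[0,\infty)$. On the support of $\chi$, we have $\|Q\|\le C$ over such
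a set. In the second case this holds because $|1-kt|\ge c$ for all $t\ge0$.

Write $T=O_2(a_n)$ if $E|\chi T|^2\le Ca_n^2$, uniformly over the admissible set
and over the bounded deterministic vectors $u,v$ that appear. Terms containing
$\nabla\chi$ are polynomially bounded and vanish outside an exponentially
unlikely event, so we omit them. If $T$ is holomorphic in $k$, Cauchy's formula
turns an $O_2$ bound on an open set into the same bound for the suprema of $T$
and $T'$ over smaller compact sets.

\subsection{Three lemmas}

Put $\bar b_a=E(\chi b_a)$, which is holomorphic in $k$, and
$\zeta_n(k)=-\bar b_0/\bar b_1$. Define
\[
\tau_a(\zeta)=\frac1{m_a}\sum_j\frac{\lambda_j^a}{\lambda_j-\zeta},\qquad
k^\circ(\zeta)=\frac{\zeta\{1-\tau_1(\zeta)\}}{1+\zeta\tau_0(\zeta)}.
\]

\begin{lemma}\label{lem:stein}
On an admissible set, $b_a=\bar b_a+O_2(1/n)$. Let $\pi\in\C^{K+1}$ be either
$(-\wh\theta(k),1)$ or $(Qu,0)$, and put $r_i=W_i^\T\pi$. For $v\in\R^{K+1}$,
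\begin{equation}\label{eq:stein}
w_a\sum_{i\in a}(v^\T W_i)r_i=\bar b_a\,v^\T\Omega_a\pi+\xi_a+O_2(1/n),
\end{equation}
where $\xi_a=O_2(n^{-1/2})$ is the divergence of the field
$(\chi w_ar_i\Omega_a^{1/2}v)_{i\in a}$. Moreover,
\begin{equation}\label{eq:trace}
\bar b_a\{1+w_a\tr(\Sigma_aQ)\}=m_aw_a+O_2(n^{-1/2}).
\end{equation}
\end{lemma}

\begin{proof}
On the support of $\chi$, the gradient of $\tr(S_aQ)$ has norm at most
$C(\|Z_0\|_F+\|Z_1\|_F)/n\le C$. The Poincar\'e inequality gives the first
claim.

Let $P_{ij}=w_jZ_i^\T QZ_j$. Then $\|P\|\le C$ and
$b_a=w_a\sum_{i\in a}(1-P_{ii})$. Move $W_j$ in a direction $d$ whose first $K$
coordinates are $d_Z$. For either choice of $\pi$, the first $K$ coordinates
$\pi_Z$ of $\pi$ and the $r_i$ have derivatives
\begin{equation}\label{eq:deriv}
\dot\pi_Z=-w_jQ(Z_j\,d^\T\pi+r_jd_Z),\qquad
\dot r_i=(1_{i=j}-P_{ij})\,d^\T\pi-w_jr_jZ_i^\T Qd_Z .
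\end{equation}
Since $|\pi|\le C$ and $|r|\le C\sqrt n$, the Jacobian of $r$ has operator norm
$O(1)$, and hence squared Frobenius norm $O(n)$. The divergence inequality gives
$E|\xi_a|^2=O(1/n)$. To evaluate $\xi_a$, take $j=i$ and $d=\Omega_av$ in
\eqref{eq:deriv}, multiply by $w_a$ and sum over $i\in a$. The first term gives
$b_av^\T\Omega_a\pi$ and the second gives $-w_a^2r_a^\T Z_aQd_Z=O(1/n)$. This
proves \eqref{eq:stein}.

Finally, take $\pi=(Qu,0)$ and $v=(u,0)$, and sum over the coordinate vectors
$u$. This gives $\sum_{i\in a}P_{ii}=\bar b_a\tr(\Sigma_aQ)+O_2(\sqrt n)$, and
\eqref{eq:trace} follows.
\end{proof}

\begin{lemma}\label{lem:equiv}
At admissible $k$ with $|\bar b_1|\ge c$ and
$\|(\Sigma_1-\zeta_n\Sigma_0)^{-1}\|\le C$,
\begin{gather}
u^\T\wh\theta(k)=u^\T\theta(\zeta_n)+O_2(n^{-1/2}),\qquad
\bar b_1v^\T Qu=v^\T(\Sigma_1-\zeta_n\Sigma_0)^{-1}u+O_2(n^{-1/2}),
\label{eq:equiv}\\
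k\{1+\zeta_n\tau_0(\zeta_n)\}=-\bar b_0+o(1)
=\zeta_n\{1-\tau_1(\zeta_n)\}+o(1).\label{eq:self}
\end{gather}
\end{lemma}

\begin{proof}
Apply \eqref{eq:stein} to a vector $(v,0)$, which by linearity may be complex,
and sum over $a$. The left side is $0$ for $\pi=(-\wh\theta,1)$ and $v^\T u$ for
$\pi=(Qu,0)$. Replacing $v$ by $(\Sigma_1-\zeta_n\Sigma_0)^{-1}v$ gives
\eqref{eq:equiv}. Averaging over coordinates gives
$\bar b_1\tr(\Sigma_aQ)/m_a=\tau_a(\zeta_n)+O_2(n^{-1/2})$. Substitute this in
\eqref{eq:trace} to obtain \eqref{eq:self}.
\end{proof}

\begin{lemma}\label{lem:gap}
If $\limsup\Lambda<1$, there is $\zeta^+\in(1,\ell)$ such that
$c\le(k^\circ)'\le C$ on $[0,\zeta^+]$ for large $n$, and \eqref{eq:gap} holds
with $k^+=\{k^\circ(1)+k^\circ(\zeta^+)\}/2$. The constants may depend on
$\limsup\Lambda$.
\end{lemma}

\begin{proof}
Let $\Gamma(\zeta)$ be \eqref{eq:Gamma} with $\lambda_j/\zeta$ and $m_a$ in place
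of $\lambda_j$ and $n_a$. With $R=\sum_j\lambda_j\zeta/(\lambda_j-\zeta)^2$, its
entries are $\Gamma_{11}=\tau_1+R/m_1$, $\Gamma_{00}=R/m_0-\zeta\tau_0$ and
$\Gamma_{01}=R/\sqrt{m_0m_1}$. Also $\zeta\tau_1'=R/m_1$ and
$\zeta(\zeta\tau_0)'=R/m_0$. Hence
\begin{equation}\label{eq:det}
(k^\circ)'(\zeta)=\det\{I-\Gamma(\zeta)\}\big/\{1+\zeta\tau_0(\zeta)\}^2 .
\end{equation}
The matrix $\Gamma(\zeta)$ is positive semidefinite. Its entries are
nonnegative, increasing in $\zeta$ and uniformly Lipschitz near $1$. So its
eigenvalues are at most $1-c$ on some $[0,\zeta^+]$ with $\zeta^+>1$. This proves
the first claim, and shows that $\tau_1\le\Gamma_{11}\le1-c$ there.

Now fix $\zeta=\zeta^+$ and $k=k^\circ(\zeta)$. Write
$Z_a=\mathsf G_a\Sigma_a^{1/2}$ with $\mathsf G_a$ standard normal, and let
\[
\Phi=\min_{|v|=1}\{(v^\T S_1v)^{1/2}-(kv^\T S_0v)^{1/2}\}.
\]
For unit vectors $v,z,y$, put $e=\Sigma_0^{1/2}v$ and
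\[
\mathsf X=\frac{y^\T\mathsf G_1v}{\sqrt{m_1}}
+\frac{\sqrt k\,z^\T\mathsf G_0e}{\sqrt{m_0}},\qquad
\mathsf X'=\frac{y^\T\tilde g_1+g_1^\T v}{\sqrt{m_1}}
+\frac{\sqrt k\,(|e|z^\T\tilde g_0+g_0^\T e)}{\sqrt{m_0}},
\]
with independent standard normal vectors $g_a,\tilde g_a$. Then
$\Phi=\min_{v,z}\max_y\mathsf X$. Gordon's inequality applies because, for unit
vectors $z,z'$,
\[
\big||e|z-|e'|z'\big|^2+|e-e'|^2-\|ze^\T-z'e'^\T\|_F^2
=(|e|-|e'|)^2+2(1-z^\T z')(|e||e'|-e^\T e')\ge0,
\]
with equality if $e=e'$, and likewise for $(y,v)$. Put $p_a=|\Sigma_a^{1/2}v|$
and $q_a=|g_a^\T\Sigma_a^{1/2}v|/\sqrt{m_a}$. We obtain
\[
E\Phi\ge E\min_{|v|=1}\{p_1-q_1-\sqrt k(p_0+q_0)\}-o(1).
\]
The two vectors $(\Sigma_1-\zeta\Sigma_0)^{-1/2}\Sigma_a^{1/2}g_a/\sqrt{m_a}$
have Gram matrix $\diag(\tau_a)+o(1)$ in $L^1$. By polar decomposition, they are
within $o(1)$ in $L^1$ of two orthogonal vectors with squared lengths $\tau_a$.
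So, after changing the $q_a$ by $o(1)$ uniformly in $v$, Bessel's inequality
gives $q_1^2/\tau_1+q_0^2/\tau_0\le p_1^2-\zeta p_0^2$. Then $q_1\le p_1$, and
Cauchy--Schwarz gives
\[
\frac{(p_1-q_1)^2}{1-\tau_1}\ge p_1^2-\frac{q_1^2}{\tau_1}
\ge\zeta p_0^2+\frac{q_0^2}{\tau_0}\ge\frac{(p_0+q_0)^2}{1/\zeta+\tau_0}.
\]
Thus $p_1-q_1\ge\sqrt k(p_0+q_0)$, and $E\Phi\ge-o(1)$. The function $\Phi$ is
$O(n^{-1/2})$-Lipschitz. So for fixed $\eta>0$, outside an exponentially
unlikely event, $\Phi\ge-\eta$ and $S_1\succeq cI$, which imply
$kS_0\preceq(1+C\eta)^2S_1$. As $k^+/k\le1-c$, a small $\eta$ gives
\eqref{eq:gap}.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:clt} and Proposition \ref{prop:bias}}

Use the cutoff with $k^+$ from Lemma \ref{lem:gap}.

\emph{Step 1: the balancing root.} On $[0,k^+]$, the function
$\bar b_1+\bar b_0$ has derivative in $[-C,-1/2]$, and it is at least $c$ at
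zero. Suppose that it is at least $-\eta$ at $k^+$, for a small $\eta>0$. Since
$-\bar b_0(k^+)\ge k^+E\chi\ge c$, we then have $\bar b_1(k^+)\ge c/2$ and
$0<\zeta_n(k^+)\le1+C\eta$. By \eqref{eq:self} and Lemma \ref{lem:gap},
$k^+\le k^\circ(1)+C\eta+o(1)$, which is false for small $\eta$.

So there is a root $k_n\in[c,k^+-c]$. At this root $\zeta_n=1$,
$b:=\bar b_1\in[c,1]$ and $1/2\le\zeta_n'\le C$, and \eqref{eq:self} gives
$k_n=k^\circ(1)+o(1)$. Lemma \ref{lem:stein} and the slope bound for
\eqref{eq:balance} give $\wh k=k_n+O_p(1/n)$. Hence
$|\wh\theta(\wh k)-\wh\theta(k_n)|=O_p(1/n)$.

\emph{Step 2: the variance estimators.} Let $u\in\R^K$ be bounded and
deterministic, put $v=\Delta^{-1}u$, and for now use $u$ in place of $\wh\beta$
in $\wh F$ and $\wh L$. Lemma \ref{lem:equiv} applies on a complex disc of small
fixed radius about $k_n$. There, \eqref{eq:stein} applied to the last coordinate
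vector gives
\begin{equation}\label{eq:yr}
w_ay_a^\T r_a=\bar b_a\{\Var_a(Y)-\omega_a^\T\theta(\zeta_n)\}+O_2(n^{-1/2}).
\end{equation}
Define $F(\zeta)=u^\T\theta(\zeta)$,
$L(\zeta)=u^\T(\Sigma_1-\zeta\Sigma_0)^{-1}u$ and
\[
J(\zeta)=\Var_1(Y)-\zeta\Var_0(Y)-(\omega_1-\zeta\omega_0)^\T\theta(\zeta).
\]
Uniformly on a smaller disc, $\wh\zeta,\wh F,\wh L,\wh J$ and their derivatives
are within $o_p(1)$ of $\zeta_n$, $F\circ\zeta_n$, $L\circ\zeta_n$,
$J\circ\zeta_n$ and their derivatives. Direct differentiation gives
\[
F'(1)=-v^\T\kappa,\qquad aL(1)+L'(1)=v^\T\Sigma_av,\qquad
aJ(1)-J'(1)=\sigma_a^2 .
\]
Thus $\wh\sigma_a^2=\sigma_a^2+o_p(1)$. By \eqref{eq:yr}, also
$\wh\sigma_a^2+|y_a|^2/m_a-2w_ay_a^\T r_a/b_a
=\theta_2^\T\Sigma_a\theta_2+o_p(1)$.

The Jacobian of $r$ is bounded, so $\chi|r_a|^2/n$ has variance $O(1/n)$.
Therefore $n\wh V=q_n(u)+o_p(1)$, where, evaluating at $k_n$,
\[
q_n(u)=\frac n{b^2}\sum_aw_a^2E(\chi|r_a|^2)\,v^\T\Sigma_av
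+\frac nb\,k_n(w_1-w_0)\,\zeta_n'\,(v^\T\kappa)^2 .
\]
Now $|r_1|^2$ is at least the least squares residual sum of squares in arm 1,
which is $\Var_1(Y\mid M)$ times a chi-squared variable with $m_1-K$ degrees of
freedom. So $q_n$ is a deterministic quadratic form with
$c|u|^2\le q_n(u)\le C|u|^2$.

\emph{Step 3: normal approximation.} Work at $k_n$, where
$\bar b_1=-\bar b_0=b$, and put $T=\chi u^\T(\wh\theta-\theta_2)$. Sum
\eqref{eq:stein} over $a$ for the vector $(v,0)$. Since
$\omega_1-\omega_0=\Delta\theta_2$, this gives
\[
T=(\xi_0+\xi_1)/b+O(1/n)\quad\text{in }L^2.
\]
Let $f(t)=Ee^{it\sqrt nT}$. By the divergence identity and \eqref{eq:deriv},
$f'(t)=-tE(\chi nV_ne^{it\sqrt nT})+o(1)$ locally uniformly in $t$, where
\[
V_n=\frac1b\sum_aw_a^2\big\{v^\T(\omega_a-\Sigma_a\wh\theta)\;u^\T QZ_a^\T r_a
+|r_a|^2\,u^\T Q\Sigma_av\big\}.
\]
By \eqref{eq:equiv}, $v^\T(\omega_a-\Sigma_a\wh\theta)=v^\T\kappa+o_p(1)$ and
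$b\,u^\T Q\Sigma_av=v^\T\Sigma_av+o_p(1)$. The estimating equation and its
derivative in $k$ give $w_0QZ_0^\T r_0=-w_1QZ_1^\T r_1=k\wh\theta'$. By Step 2,
$u^\T\wh\theta'=-\zeta_n'v^\T\kappa+o_p(1)$. Hence the bounded variable
$\chi nV_n$ equals $q_n(u)+o_p(1)$. Solving $f'=-tq_n(u)f+o(1)$ gives
$f(t)=\exp\{-t^2q_n(u)/2\}+o(1)$, uniformly over bounded $u$.

\emph{Step 4: conclusion.} Since $|\wh\beta|=O_p(1)$, we may apply Steps 2 and 3
with $u=\wh\beta$, conditionally on $(\wh\beta,\wh{TE})$. The covariance of
$\wh\beta$ has norm $O(1/n)$, so $q_n(\wh\beta)=Eq_n(\wh\beta)+o_p(1)$, and
$c\rho_1K\le Eq_n(\wh\beta)\le C$ with $\rho_1K\ge c$. Write
\begin{align*}
\wh{NIE}-NIE&=\wh\beta^\T(\wh\theta-\theta_2)+(\wh\beta-\beta)^\T\theta_2,\\
\wh{NDE}-NDE&=-\wh\beta^\T(\wh\theta-\theta_2)
+(\wh{TE}-\wh\beta^\T\theta_2-\theta_1).
\end{align*}
The last terms are functions of $(\wh\beta,\wh{TE})$. They are centred normal,
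with variances $\sum_a\rho_a\theta_2^\T\Sigma_a\theta_2$ and
$\sum_a\rho_a\sigma_a^2$. The first terms are conditionally asymptotically
normal, with the deterministic variance $Eq_n(\wh\beta)/n$. Multiplying
characteristic functions and using Step 2 proves Theorem \ref{thm:clt}. \qed

\medskip
Theorem \ref{thm:threshold}(i) follows. So does the first claim of (iii), because
$\Lambda\le\tr\Gamma\le(K/n_0+\ell^2K/n_1)/\delta^2$.

\begin{proof}[Proof of Proposition \ref{prop:bias}]
Here $k^\circ$ converges to
\begin{equation}\label{eq:kinf}
k_\infty(\zeta)=\frac{\zeta\{\ell(1-\gamma_1)-\zeta\}}{\ell-(1-\gamma_0)\zeta}
=1-\frac{\zeta^2-h\zeta+\ell}{\ell-(1-\gamma_0)\zeta}.
\end{equation}
So $k_\infty(\zeta_*)=1$ and $k_\infty'(\zeta_*)>0$. The matrix $\Gamma(\zeta_*)$
has rank one, so by \eqref{eq:det} its largest eigenvalue has a limit below one.
Multiply $(Z_0,y_0)$ by $\sqrt{\zeta_*}$. Step 1 and Lemma \ref{lem:equiv} apply
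to the rescaled data, with target $\theta(\zeta_*)$ and balancing root
$1/\zeta_*+o(1)$. On the original scale this root is $1+o(1)$. Since $\wh\theta$
is Lipschitz near it,
$\wh\beta^\T\wh\theta(k)=\beta^\T\theta(\zeta_*)+o_p(1)$. Now use
\eqref{eq:theta}.
\end{proof}

\subsection{Upper bounds beyond the threshold}\label{app:upper}

Use the cutoff with $k^+=0$, and let $k$ range over a compact subset of
$\C\setminus[0,\infty)$. Diagonalizing $S_1$ and $S_0$ simultaneously shows that
$\tr(\Sigma_aQ)$ is a nonnegative combination of numbers $(1-kt)^{-1}$ with
$t\ge0$. It therefore lies in the convex cone spanned by $1$ and $-1/k$, whose
angle is at most $\pi-c$. So $(m_aw_a)^{-1}+\tr(\Sigma_aQ)/m_a$ lies in the same
cone and has modulus in $[c,C]$ on the support of $\chi$. By \eqref{eq:trace},
$\bar b_a$ is within $o(1)$ of a point with modulus in $[c,C]$ in the cone
spanned by $1$ and $-k$.

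It follows that Lemma \ref{lem:equiv} applies, that $\zeta_n(k)$ stays in a
compact subset of $\C\setminus[0,\infty)$, and that $\zeta_n(k)<0$ for $k<0$. In
particular $(\zeta_n)$ is a normal family.

Let $F=\beta^\T\theta(\cdot)$. Conditioning on $\wh\beta$ in \eqref{eq:equiv},
and using $(\wh\beta-\beta)^\T\theta(\zeta_n)=O_2(n^{-1/2})$, gives
$\wh F=F\circ\zeta_n+O_p(n^{-1/2})$ uniformly on $\mathcal K$. Similarly
$\wh\zeta=\zeta_n+O_p(1/n)$. The class $\mathcal F$ is uniformly Lipschitz on
compact sets, so the definition of $\tilde F$ yields
\begin{equation}\label{eq:fit}
\sup_{\zeta\in\zeta_n(\mathcal K)}|\tilde F(\zeta)-F(\zeta)|=O_p(n^{-1/2}).
\end{equation}

\emph{The class $\cP$.} Take $\mathcal K=\{|k+1|\le1/2\}$. By \eqref{eq:self} and
$|\bar b_0|\ge c$, we have $k=k^\circ(\zeta_n(k))+o(1)$, where the denominator of
$k^\circ$ is bounded away from zero. So no subsequential limit of $\zeta_n$ is
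constant. By normality and Hurwitz's theorem, for large $n$ and uniformly over
$\cP$, the set $\zeta_n(\mathcal K)$ contains a closed disc of radius $c$ in a
fixed compact subset of $\C\setminus[0,\infty)$. Fix a bounded domain that
contains this compact set and the point $1$, and whose closure avoids
$[\ell,\infty)$. After the disc is removed from this domain, its boundary has
harmonic measure at least some $\mathfrak m>0$, seen from $1$. The two-constants
theorem gives $\tilde F(1)-F(1)=O_p(n^{-\mathfrak m/2})$. This is the last claim
of Theorem \ref{thm:threshold}(iii).

\emph{The class $\cP(\nu_\ell)$.} By \eqref{eq:self}, each limit of $\zeta_n$ is
a branch of the inverse of $k_\infty$ in \eqref{eq:kinf}. This is a real rational
map of degree two, with critical points $\ell z_\pm$ by \eqref{eq:det}. It is
therefore a real M\"obius function of
$\{(\zeta-\ell z_-)/(\ell z_+-\zeta)\}^2$. So it is injective on the exterior of
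$\mathcal D$, and it maps the nonreal exterior points onto $\C\setminus\R$. The
negative axis lies in the exterior, and $\zeta_n(k)<0$ for $k<0$. By the identity
theorem, $\zeta_n$ converges to the exterior branch.

For small $\eta>0$, let $\mathcal D_\eta$ be the disc concentric with
$\mathcal D$ whose radius is larger by $\eta$. Let $E_\eta$ be the part of its
boundary with $|\operatorname{Im}\zeta|\ge\eta$. Take $\mathcal K$ to be a compact
neighbourhood of $k_\infty(E_\eta)$ in $\C\setminus\R$. By Hurwitz's theorem,
$\zeta_n(\mathcal K)\supset E_\eta$ for large $n$. On $\mathcal D_\eta$ minus the
closed $\eta$-neighbourhood of $[\ell,\infty)$, the function $\tilde F-F$ is
bounded by a constant depending on $\eta$. The harmonic measure
$\mathfrak m_\eta$ of $E_\eta$ in this domain, seen from $1$, tends to
$2\alpha_*$ as $\eta\to0$. By \eqref{eq:fit} and the two-constants theorem,
$\tilde F(1)-F(1)=O_p(n^{-\mathfrak m_\eta/2})$. Since $\wh{TE}$ is root-$n$
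consistent, this proves the upper bound in Theorem \ref{thm:exponent} for both
effects. \qed

\subsection{Lower bounds}

We hide many small blocks among the mediators. Each block is weakly linked to the
first mediator and to the outcome, and the signs of these links determine the
sign of $NIE$.

Let $\nu$ have atoms $\lambda^{(1)},\dots,\lambda^{(d)}$ with weights $\nu_j>0$,
and put $D_\nu=\diag(1/\lambda^{(j)})$. Consider unit vectors $f_0,f_1\in\R^d$
and real affine functions $h_0,h_1$ such that, with
$\varrho_a(q)=\sum_jf_{aj}^2q_j$,
\begin{equation}\label{eq:hidden}
\sum_a\frac{|h_a(x)|^2}{\gamma_a}\varrho_a(q)^2<\sum_j\nu_jq_j^2
\qquad\text{for all }q\in\R^d\setminus\{0\}\text{ and complex }|x|<1.
\end{equation}
Taking $q=(1,\dots,1)$ shows that $|h_a(x)|^2<\gamma_a<1$. Put $g=1+h_1$ and
\begin{gather*}
C_1(x)=I+h_1f_1f_1^\T,\qquad
C_0(x)=D_\nu^{1/2}(I+h_0f_0f_0^\T)D_\nu^{1/2},\\
\phi(x)=g-g^2f_1^\T(C_1-C_0)^{-1}f_1 .
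\end{gather*}

\begin{lemma}\label{lem:lower}
Let $r<1$, and suppose that the rational function $\phi$ has a pole at
$x_*\in(-r,r)$. Let $\mathcal I\subset(-r,r)$ be a nondegenerate compact
interval on which $C_1-\ell C_0\succeq c_0f_1f_1^\T$ for some $c_0>0$. Let
$\mathfrak m\in(0,1)$ be the harmonic measure of the circle $|x|=r$ in
$\{|x|<r\}\setminus\mathcal I$, seen from $x_*$. Then for $\psi=NDE$ or $NIE$,
\[
\liminf_{n\to\infty}\ \inf_{\wh\psi}\ \sup_{\cP(\nu)}
P\big(|\wh\psi-\psi|\ge cn^{-\mathfrak m/2}\big)\ge1/4 .
\]
\end{lemma}

\begin{proof}
On $\mathcal I$ we have $C_1-C_0\succeq\delta C_0\succ0$. So $\phi$ is continuous
there, and $x_*\notin\mathcal I$.

\emph{Step 1: a signed measure.} For small $\eta>0$, define a norm on real
continuous functions on $\mathcal I$ by
\[
\|\varphi\|_\eta=\inf_f\Big\{\sup_{\mathcal I}|\varphi-f|
+\eta\sup_{|x|\le r}|f|\Big\},
\]
where $f$ ranges over real polynomials. Let $e$ be the expression in braces for
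$\varphi=\phi$ and a given $f$. Multiply $\phi-f$ by the denominator of $\phi$ in
lowest terms. The result is a polynomial whose value at $x_*$ is nonzero and does
not depend on $f$. Its modulus is at most $Ce$ on $\mathcal I$ and $C(1+e/\eta)$
on the circle. The two-constants theorem gives
\[
c\le e^{1-\mathfrak m}(1+e/\eta)^{\mathfrak m}\le(e+\eta)\eta^{-\mathfrak m}.
\]
Hence $\|\phi\|_\eta\ge c\eta^{\mathfrak m}$ for small $\eta$. By the
Hahn--Banach theorem, there is a real signed measure $\mu$ on $\mathcal I$ with
\begin{equation}\label{eq:mu}
|\mu|(\mathcal I)\le1,\qquad \int\phi\,d\mu\ge c\eta^{\mathfrak m},\qquad
\Big|\int f\,d\mu\Big|\le2\eta\sup_{|x|\le r}|f|
\end{equation}
for every $f$ holomorphic near $\{|x|\le r\}$. The factor 2 comes from separating
the real and imaginary parts of the Taylor coefficients.

\emph{Step 2: the models.} Let $N=\lfloor K/(2d\log K)\rfloor$ and
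$\epsilon^2=\epsilon_0/N$, with $\epsilon_0$ a small constant. Write $M=(M_1,Z)$,
and split $Z$ into groups $Z^{(j)}$ of sizes $K_j=\nu_jK+O(1)$. The mean of $M_1$
is $A$ and all other means are zero.

In group $j$ choose orthonormal vectors $u_{1j},\dots,u_{Nj}$. Block $i$ is the
vector $z_i=(u_{ij}^\T Z^{(j)})_{j\le d}$. It has parameters $x_i\in\mathcal I$
and $s_i=\pm1$, and we put $t_i=(1,s_i)^\T$. In arm $a$, the blocks are
independent $N(0,C_a(x_i))$. The remaining coordinates of $Z^{(j)}$ are
independent of them and of each other, with variance $1$ in arm 1 and
$1/\lambda^{(j)}$ in arm 0. With $\varepsilon\sim N(0,I_2)$ independent of $Z$,
set
\[
\binom{M_1-A}{Y}=
\begin{cases}
\epsilon\sum_{i\le N}(f_1^\T z_i)t_i+\varepsilon,&A=1,\\
\varepsilon/\sqrt{2\ell},&A=0.
\end{cases}
\]
Consider a vector with block components $v_i$ and component $v\in\R^2$ on
$(M_1,Y)$. The quadratic form of $\Omega_1-\ell\Omega_0$ at this vector is at
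least
\[
\frac{|v|^2}2+\sum_i\big\{c_0(f_1^\T v_i)^2
+2\epsilon g(x_i)(t_i^\T v)(f_1^\T v_i)\big\}
\ge\Big(\frac12-\frac{8\epsilon_0}{c_0}\Big)|v|^2\ge0 .
\]
Also $\beta^\T\Sigma_1^{-1}\beta=\Var_1(Y\mid M)=1$ and $\Var_a(Y)\le2$, so (A3)
and (A4) hold. The construction alters at most $Nd+1$ variance ratios, as
membership of $\cP(\nu)$ requires.

These laws arise from causal models satisfying (A1) and (A2). Put
$\theta_2=\Delta^{-1}(\omega_1-\omega_0)$ and $\theta_1=-\beta^\T\theta_2$. In
the coordinates $(M,Y-\theta_2^\T M)$, the matrix $\Omega_1-\Omega_0\succeq0$ is
block diagonal. Let $U=(U_M,U_Y)$ have the arm 0 law of these coordinates. Take
$D\sim N(\beta,\Delta)$ and $e_Y\sim N(0,\sigma_1^2-\sigma_0^2)$, with $U$, $D$,
$e_Y$ and $(A,X)$ independent. Then
\[
M(a)=U_M+aD,\qquad Y(a,m)=\theta_1a+\theta_2^\T m+U_Y+ae_Y
\]
is such a model.

Here $NIE=-NDE$ is the first coordinate of $\theta_2$. The Schur complement of
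the $Z$ block in $\Omega_1-\Omega_0$ is
$\{1-1/(2\ell)\}I_2+\epsilon^2\sum_i\phi(x_i)t_it_i^\T$. Therefore
\begin{equation}\label{eq:nie}
NIE=\frac{\epsilon^2\sum_is_i\phi(x_i)}{1-1/(2\ell)+\epsilon^2\sum_i\phi(x_i)},
\end{equation}
and the denominator lies in $[1/4,2]$ for small $\epsilon_0$.

\emph{Step 3: two priors.} Write $d\mu=\varsigma\,d\varpi$, with $\varpi$ a
probability measure and $|\varsigma|\le1$. Under the prior $\Pi_\pm$, the $d$
frames $(u_{ij})_{i\le N}$ are independent and uniformly distributed.
Independently of them, the pairs $(x_i,s_i)$ are independent with $x_i\sim\varpi$
and $E(s_i\mid x_i)=\pm\varsigma(x_i)$. Take $\eta=c_1n^{-1/2}$, with $c_1$ a
small constant. Then
\[
N^{-1}\sum_is_i\phi(x_i)=\pm\int\phi\,d\mu+O_p(N^{-1/2}),\qquad
N^{-1/2}=o(n^{-\mathfrak m/2}).
\]
By \eqref{eq:mu} and \eqref{eq:nie}, $\pm NIE\ge cn^{-\mathfrak m/2}$ with
$\Pi_\pm$-probability tending to one. The sign of $\wh\psi$ gives a test between
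the priors. It thus suffices to show that the two marginal laws of the data are
within total variation distance $1/2$.

\emph{Step 4: one block at a time.} Pass from $\Pi_+$ to $\Pi_-$ in $N$ steps,
changing the law of one $s_i$ at each step. To bound one step, condition on the
parameters and directions of all other blocks; this can only increase the
distance on average. Their coordinates are then observed, and their contributions
can be subtracted from $(M_1,Y)$. After this subtraction they are independent of
the remaining data and have the same law under both hypotheses, so they can be
discarded.

The directions $u_j$ of the remaining block are independent and uniform on unit
spheres in spaces of dimensions $K_j'=K_j-N+1$. Let $\mathsf u_a$ be the unit
vector $(f_{aj}u_j)_{j\le d}$, and regard $t=(1,s)^\T$ as supported on the
coordinates $(M_1,Y)$. After centring and a known rescaling, the remaining data in
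arm $a$ are $n_a$ independent $N(0,I+E_a)$ vectors, with
\[
E_0=h_0\mathsf u_0\mathsf u_0^\T,\qquad
E_1=h_1\mathsf u_1\mathsf u_1^\T
+\epsilon g(\mathsf u_1t^\T+t\mathsf u_1^\T)+\epsilon^2g\,tt^\T .
\]
Let $\mathcal L_{x,s}$ be their likelihood ratio with respect to the standard
normal law, averaged over the directions. The two mixture likelihood ratios
differ by $\int(\mathcal L_{x,1}-\mathcal L_{x,-1})\,d\mu(x)$.

If $\|E\|,\|E'\|<1$, the likelihood ratios of $N(0,I+E)$ and $N(0,I+E')$ have
inner product $\det(I-EE')^{-1/2}$ under $N(0,I)$. Let primes now denote a second
copy of the parameters, and put $q_j=u_j^\T u_j'$, so that
$\mathsf u_a^\T\mathsf u_a'=\varrho_a(q)$. Evaluating a $2\times2$ determinant
gives $\langle\mathcal L_{x,s},\mathcal L_{x',s'}\rangle
=\Psi(x,x',\epsilon^2(1+ss'))$, where
\[
\Psi(x,x',w)=E_q\Big[(1-h_0h_0'\varrho_0^2)^{-n_0/2}
\big\{1-h_1h_1'\varrho_1^2-gg'(2w\varrho_1+w^2-w^2\varrho_1^2)\big\}^{-n_1/2}\Big].
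\]
The squared $L^2$ norm of the difference is therefore
\begin{equation}\label{eq:l2}
2\iint\{\Psi(x,x',2\epsilon^2)-\Psi(x,x',0)\}\,d\mu(x)\,d\mu(x').
\end{equation}

\emph{Step 5: the kernel is bounded.} For large $n$, $\Psi$ is holomorphic near
the set $\{|x|,|x'|\le r,\ |w|\le n^{-1/2}\}$. On this set its integrand has
modulus at most
\[
C\exp\Big(C\sqrt n\sum_j|q_j|\Big)\prod_a(1-|h_ah_a'|\varrho_a^2)^{-n_a/2}.
\]
By \eqref{eq:hidden}, compactness and $2|h_ah_a'|\le|h_a|^2+|h_a'|^2$, there is
$\vartheta<1$ such that, for large $n$ and $l=1$,
\[
\sum_an_a(|h_ah_a'|\varrho_a^2)^l\le\vartheta\sum_jK_j'q_j^{2l}.
\]
The linear map $q\mapsto(|h_ah_a'|^{1/2}\varrho_a(q))_a$ is also a contraction in
the maximum norm. So the Riesz--Thorin theorem gives the same inequality for every
$l\ge1$. Divide by $l$ and sum. This bounds the product over $a$ by
$\prod_j(1-q_j^2)^{-\vartheta K_j'/2}$. The $q_j$ are independent, with densities
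at most $C\sqrt n(1-q^2)^{(K_j'-3)/2}$. Hence
\[
|\Psi|\le C\prod_j\sqrt n\int_{\R}
\exp\big[-\{(1-\vartheta)K_j'-3\}q^2/2+C\sqrt n|q|\big]\,dq\le C .
\]

The symmetry $q\mapsto-q$ shows that $\Psi$ is even in $w$. Since
$2\epsilon^2\le n^{-1/2}$ for large $n$, the Schwarz lemma bounds the integrand of
\eqref{eq:l2} by $Cn\epsilon^4$ for all complex $|x|,|x'|\le r$. Applying
\eqref{eq:mu} in each variable bounds \eqref{eq:l2} by $C\eta^2n\epsilon^4$. One
step therefore costs at most $C\eta\sqrt n\,\epsilon^2$ in total variation. All
$N$ steps cost at most $Cc_1\epsilon_0$, which is below $1/2$ for small $c_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Let $\Gamma$ and $\Lambda$ denote their limits on $\cP(\nu)$. Put
$p_{aj}=(\lambda^{(j)})^a/(\lambda^{(j)}-1)$ and
$\bar\tau_a=\gamma_a\sum_j\nu_jp_{aj}$. Let $\mathsf B$ be the $2\times d$ matrix
with entries $(\gamma_a\nu_j)^{1/2}p_{aj}$, so that $\mathsf B\mathsf B^\T=\Gamma$.
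Choose
\[
f_{aj}=(\gamma_a\nu_jp_{aj}/\bar\tau_a)^{1/2},\qquad
h_1(x)=x\bar\tau_1/\sqrt\Lambda,\qquad h_0(x)=-x\bar\tau_0/\sqrt\Lambda .
\]
The left side of \eqref{eq:hidden} is
$|x|^2|\mathsf B(\nu_j^{1/2}q_j)_j|^2/\Lambda$, so \eqref{eq:hidden} holds. Also
\begin{gather*}
C_1-C_0=(I-D_\nu)^{1/2}(I+x\Lambda^{-1/2}\mathsf B^\T\mathsf B)(I-D_\nu)^{1/2},\\
\bar\tau_1f_1^\T(C_1-C_0)^{-1}f_1=\{\Gamma(I+x\Lambda^{-1/2}\Gamma)^{-1}\}_{11}.
\end{gather*}
The leading eigenvector of $\Gamma$ has positive entries, and $g$ has no zero in
the unit disc. So $\phi$ has a pole at $x_*=-\Lambda^{-1/2}$, which lies in
$(-1,0)$ because $\Lambda>1$. On $\mathcal I=[1/4,1/2]$ we have
$C_1-\ell C_0\succeq h_1f_1f_1^\T$ with $h_1>0$. Lemma \ref{lem:lower} applies for
any $r\in(\max\{1/2,|x_*|\},1)$, and it excludes every $\alpha>\mathfrak m/2$.
Taking $\nu=\nu_\ell$ gives the remaining claim of (iii).
\end{proof}

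\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exponent}]
Here $d=1$ and $f_0=f_1=1$. The line $1+h_1=z(1+h_0)$ meets the ellipse
$\sum_ah_a^2/\gamma_a=1$ exactly when $(z-1)^2\le\gamma_1+\gamma_0z^2$. So there
are points $h^\pm$ on the ellipse at which $(1+h_1)/(1+h_0)=z_\pm$. Take
\[
(h_0,h_1)(x)=\tfrac12(h^++h^-)+\tfrac x2(h^+-h^-).
\]
The two coefficient vectors are orthogonal in the inner product defined by the
ellipse, and their squared norms sum to one. This gives \eqref{eq:hidden}.

The function $\zeta(x)=C_1/C_0=\ell(1+h_1)/(1+h_0)$ is a real M\"obius map with no
pole in the closed unit disc, and $\zeta(\pm1)=\ell z_\pm$. It therefore maps the
unit disc onto $\mathcal D$ and is increasing on $[-1,1]$. Define $x_*<x_1$ in
$(-1,1)$ by $\zeta(x_*)=1$ and $\zeta(x_1)=\ell$. Then $\phi$ has a pole at $x_*$,
and $C_1-\ell C_0>0$ on $(x_1,1)$. As $r\uparrow1$ and
$\mathcal I\uparrow(x_1,1)$, conformal invariance gives
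$\mathfrak m\downarrow2\alpha_*$. Lemma \ref{lem:lower} now excludes every
$\alpha>\alpha_*$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}\small
\item Bekker, P. A. (1994). Alternative approximations to the distributions of
instrumental variable estimators. \emph{Econometrica} 62, 657--681.
\item Bellec, P. C. and Zhang, C.-H. (2023). Debiasing convex regularized
estimators and interval estimation in linear models. \emph{Ann. Statist.} 51,
391--436.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite
polynomials and optimal estimation of a nonsmooth functional. \emph{Ann.
Statist.} 39, 1012--1041.
\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces},
Vol.~1, 317--366. North-Holland.
\item Fulcher, I. R., Shi, X. and Tchetgen Tchetgen, E. J. (2019). Estimation of
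natural indirect effects robust to unmeasured confounding and mediator
measurement error. \emph{Epidemiology} 30, 825--834.
\item Gordon, Y. (1985). Some inequalities for Gaussian processes and
applications. \emph{Israel J. Math.} 50, 265--289.
\item Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear
data regime. arXiv:1805.01626.
\item Lahiry, S., Mukherjee, R. and Sur, P. (2026). Inference in high-dimensional
linear mediation models. arXiv:2611.25864.
\item Lewbel, A. (2012). Using heteroscedasticity to identify and estimate
mismeasured and endogenous regressor models. \emph{J. Bus. Econ. Statist.} 30,
67--80.
\item Lin, Y., Guo, Z., Sun, B. and Lin, Z. (2023). Testing high-dimensional
mediation effect with arbitrary exposure-mediator coefficients. arXiv:2310.05539.
\item Lu, J. (2026). Optimal linear functional estimation for proportionally
high-dimensional linear models. arXiv:2610.06875.
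\item Mestre, X. (2008). Improved estimation of eigenvalues and eigenvectors of
covariance matrices using their sample estimates. \emph{IEEE Trans. Inform.
Theory} 54, 5113--5129.
\item Nagar, A. L. (1959). The bias and moment matrix of the general $k$-class
estimators of the parameters in simultaneous equations. \emph{Econometrica} 27,
575--595.
\item Nualart, D. (2006). \emph{The Malliavin Calculus and Related Topics}, 2nd
ed. Springer.
\item Onatski, A., Moreira, M. J. and Hallin, M. (2013). Asymptotic power of
sphericity tests for high-dimensional data. \emph{Ann. Statist.} 41, 1204--1231.
\item Pearl, J. (2001). Direct and indirect effects. \emph{Proc. 17th Conference
on Uncertainty in Artificial Intelligence}, 411--420.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of
population recovery. \emph{Proc. Conference on Learning Theory}.
\item Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}.
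Cambridge University Press.
\item Rigobon, R. (2003). Identification through heteroskedasticity. \emph{Rev.
Econ. Statist.} 85, 777--792.
\item Robins, J. M. and Greenland, S. (1992). Identifiability and exchangeability
for direct and indirect effects. \emph{Epidemiology} 3, 143--155.
\item Rothenh\"ausler, D., B\"uhlmann, P. and Meinshausen, N. (2019). Causal
Dantzig: fast inference in linear structural equation models with hidden
variables under additive interventions. \emph{Ann. Statist.} 47, 1688--1722.
\item Shuai, K., Liu, L., He, Y. and Li, W. (2023). Mediation analysis with
unmeasured confounding between parallel mediators and outcome. arXiv:2311.16793.
\item Sun, B. and Ye, T. (2020). Semiparametric causal mediation analysis with
unmeasured mediator-outcome confounding. arXiv:2012.06762.
\item VanderWeele, T. J. and Vansteelandt, S. (2014). Mediation analysis with
multiple mediators. \emph{Epidemiol. Methods} 2, 95--115.
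\item Wickramarachchi, D. S., Lim, L. H. M. and Sun, B. (2022). Mediation
analysis with multiple mediators under unmeasured mediator-outcome confounding.
arXiv:2205.15206.
\end{list}

\end{document}
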